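# The Price of Fixing the First Stage of Privacy-Constrained Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Zhao (2025) build every undominated privacy-constrained signal from a minimum-informative extension followed by a conditionally privacy-preserving signal. This paper determines how much is lost when the search over extensions is skipped and the first stage is drawn from the sensitive variable alone. With finitely many states, nonnegative payoffs and $n$ sensitive types, the worst-case loss is a factor $\sqrt{n/3}+O(n^{1/4})$. Under a fixed, finitely supported privacy bound, a payoff-independent menu of extensions must have size exponential in the number of states to improve on this shortcut's guarantee by any fixed margin. The worst factor over all levels of inferential privacy is of order $\sqrt{n/\ln n}$. Under constraints on the posterior mean of a scalar statistic, its supremum over all $n$ is exactly $2$.

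## 1 Introduction

A platform that discloses consumer data is often allowed to reveal a limited amount about a sensitive attribute. There is a simple way to comply. The platform passes the attribute through a permitted noisy channel and publishes the result. It then publishes whatever else it can without revealing more about the attribute. We call such a signal *noise-first*. Once the noise is drawn, what remains is a problem of perfect privacy, as in He, Sandomirskiy and Tamuz (2021) and Strack and Yang (2024). How much payoff does this simplicity cost?

The question comes from the decomposition of Xu and Zhao (2025). They show that every undominated privacy-constrained signal has two stages of this kind, except that the first stage, a *minimum-informative extension*, may depend on the whole state. A designer therefore solves an optimal transport problem for each extension and then optimizes over extensions. Xu and Zhao ask for a more tractable method. The obvious candidates are to use only the extension that depends on the sensitive variable alone, or to try a short list of extensions. This paper finds the limits of both, for finite state spaces and nonnegative payoffs.

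Theorem 1 shows that with $n$ sensitive types, the worst-case ratio of the optimal payoff to the best noise-first payoff is
$$\sqrt{n/3}+O(n^{1/4}).$$
The upper bound holds for every privacy-permissible set. The matching example holds under single-bound and ex-post constraints, even when the noise is tailored to the decision problem. It combines an erasure channel with the parabolas over a finite field.

Theorem 2 shows that short lists do no better. Fix a finitely supported privacy bound and let the state space grow. A menu of extensions chosen before the payoff is known needs exponential size to beat the noise-first guarantee by a fixed margin. Exponential size also suffices to come within any fixed fraction of the optimum.

We then turn to the applications in Xu and Zhao (2025). Under $\varepsilon$-inferential privacy (Ghosh and Kleinberg 2016), S. Wang et al. (2025) show that relaxing perfect privacy can be valuable. Proposition 1 shows that the gain is at most a factor $e^\varepsilon$, and that noise-first signals can miss asymptotically all of it when $\varepsilon e^{2\varepsilon}=o(n)$. The worst loss over all $\varepsilon$ is of order $\sqrt{n/\ln n}$. Proposition 2 shows that constraints on the posterior mean of a $d$-dimensional statistic are much more forgiving: the tight bound, uniformly in $n$, is $d+1$.

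Noise-first designs have appeared before. Zamani, Oechtering and Skoglund (2022) join randomized response to a perfectly private signal. With privacy and utility both measured by mutual information, their design is optimal when the sensitive variable is a function of the useful data. Our results show that this optimality does not carry over to decision problems under Blackwell constraints. The conditional reporting protocol of Lopuhaä-Zwakenberg, Tong and Škorić (2020) also begins by randomizing the secret. Y. Wang, Basciftci and Ishwar (2017) rank mechanisms by the data they may read, whereas our second stage always reads the whole state. To our knowledge, the worst-case loss from restricting the first stage has not been bounded before.

Section 2 sets up the model, and Section 3 states the general results. Section 4 treats inferential and posterior-mean privacy. Section 5 discusses limitations. The Appendix contains the proofs.

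## 2 Model

The state $\tilde\omega$ takes values in a finite set $\Omega$ and has a full-support prior $\mu_0$. The sensitive variable, or *type*, is a surjection $\tilde\theta:\Omega\to\Theta$. Its prior is $\nu_0$, and $n=|\Theta|\ge2$.

A *signal* $\pi$ is a random variable with values in a finite set $S$, drawn conditionally on the state. Its *privacy experiment* is $p_\theta(s)=\mathbb P(\pi=s\mid\theta)$. We write $p(s)=(p_\theta(s))_{\theta\in\Theta}$ for the likelihood vector of $s$, and $\langle\pi\rangle^\theta$ for the induced distribution of posteriors about the type.

As in Xu and Zhao (2025), a *privacy-permissible set* $\mathcal P$ is a nonempty set of distributions of posteriors with mean $\nu_0$, closed downward in the Blackwell order. A signal is *permissible* if $\langle\pi\rangle^\theta\in\mathcal P$. Two cases recur.

- A *single-bound* constraint is $\mathcal P_\gamma=\{\gamma':\gamma'\preceq\gamma\}$. If the experiment $p$ induces $\gamma$, the permissible privacy experiments are the garblings of $p$ (Blackwell 1953).
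- An *ex-post* constraint requires every posterior about the type to lie in a given compact convex set.

A *decision problem* consists of a finite action set $\mathcal A$ and a payoff $u:\mathcal A\times\Omega\to[0,\infty)$, not identically zero. Let $U(\pi)$ be the expected payoff from acting optimally after observing $\pi$. Let $V(\mathcal P,u)$ be its supremum over permissible signals.

Finite signals lose nothing for $V$, since a signal can be replaced by the action it recommends. Our bounds on noise-first payoffs in the examples are proved one first-stage posterior at a time, so they extend to general first stages by replacing sums with integrals.

### 2.1 Noise-First Signals

Given a first-stage signal $\tau$, a second-stage signal $\sigma$ is drawn conditionally on $(\tilde\omega,\tau)$. It is *conditionally privacy-preserving* if it is independent of $\tilde\theta$ given $\tau$. The pair $\tau\vee\sigma$ is then permissible whenever $\tau$ is. Let $V(\tau,u)$ be the supremum of $U(\tau\vee\sigma)$ over such $\sigma$.

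**Definition 1.** Such a pair $\tau\vee\sigma$ is *noise-first* if $\tau$ is independent of $\tilde\omega$ given $\tilde\theta$. Let $V^\circ(\mathcal P,u)$ be the supremum of $U$ over permissible noise-first signals. The *price* of an instance is $V(\mathcal P,u)/V^\circ(\mathcal P,u)$.

Write $\tau_p$ for the first stage drawn from the type alone according to the experiment $p$.

Suppose $\gamma$ has finite support $S$, and label realizations by their posteriors, so that $p_\theta(s)=\gamma(s)s(\theta)/\nu_0(\theta)$. By Theorem 2 of Xu and Zhao (2025), the minimum-informative extensions of $\gamma$ are the kernels $k:\Omega\to\Delta(S)$ satisfying
$$\sum_\omega\mu_0(\omega\mid\theta)\,k(s\mid\omega)=p_\theta(s)\qquad\text{for all }\theta,s.\tag{1}$$
We call them simply *extensions*. The signal $\tau_p$ is one of them, and we call it the *canonical extension*.

**Example 1.** Let the states $(\theta,x)=(0,0),(1,0),(1,1)$ be equally likely. The single bound permits revealing as much about $\theta$ as $x$ does. Action $0$ pays one in state $(0,0)$, action $1$ pays one in state $(1,1)$, and all other payoffs are zero. Revealing $x$ earns $2/3$.

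The canonical extension instead reveals a copy $t$ of $x$, drawn independently given $\theta$. After $t=1$ the type is $1$, and the payoff is at most $1/2$. After $t=0$ the types are equally likely and the action must be independent of the type, so the payoff is again at most $1/2$. The canonical extension therefore loses a factor of at least $4/3$.

## 3 The Price of Fixing the First Stage

We first reduce the comparison to a question about experiments. For an experiment $p$ on $S$, weights $w_\theta(s)\ge0$ and a vector $y\in\mathbb R_+^\Theta$, define
$$D=\sum_{\theta,s}w_\theta(s)p_\theta(s),\qquad F(y)=\max_{Q\in\Delta(S)}\sum_{\theta,s}y_\theta\,w_\theta(s)\min\{p_\theta(s),Q(s)\},$$
$$C=\sum_{t\in S}F(p(t)),\qquad R(p)=\sup_{w:\,D>0}\frac DC .$$
The function $F$ is a maximum of linear functions, so it is sublinear.

The *guessing problem* of $(p,w)$ has states $(\theta,x)$ with $p_\theta(x)>0$, prior $\nu_0(\theta)p_\theta(x)$, action set $S$, and payoff
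$$u(a,(\theta,x))=\mathbf 1\{a=x\}\,w_\theta(a)/\nu_0(\theta).$$

**Lemma 1.** *Let $p$ be an experiment.*

1. *Suppose the privacy experiment of $\pi$ is a garbling of $p$. For every decision problem there are weights $w$ such that $U(\pi)=D$ and $V(\tau_{p'},u)\ge\sum_tF(p'(t))$ for every experiment $p'$.*
2. *In the guessing problem of $(p,w)$, revealing $x$ has privacy experiment $p$ and earns $D$, while $V(\tau_{p'},u)\le\sum_tF(p'(t))$ for every experiment $p'$.*
3. *Under the single bound induced by $p$, the supremum of the price over state spaces and decision problems is $R(p)$.*

Thus the price measures how hard it is to cover the distribution $p_\theta$ by a distribution $Q$ chosen after seeing a single draw from $p_\theta$.

**Theorem 1 (Worst-Case Price).** *Let $r=\sqrt{n/3}$.*

1. *Every instance with $n$ types has price at most $\min\{\sqrt n,\ r+3n^{1/4}\}$.*
2. *For every prime $q$ with $q^2<n$, some instance with $n$ types has price at least*
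$$r-\frac{(r-q)^2}{4r}-\frac r{2q}.$$
*Its constraint can be taken to be either single-bound or ex-post.*

*Consequently, the supremum of the price over instances with $n$ types is $\sqrt{n/3}+O(n^{1/4})$.*

When $n=3q^2$, the lower bound reads $\sqrt{n/3}-\tfrac12$.

The example uses two populations. About one third of the types are points of the plane $\mathbb F_q^2$, and each emits a random parabola through itself. Each remaining type identifies itself with small probability and otherwise emits a uniformly random parabola. Two parabolas share at most two points, as in the polynomial designs of Nisan and Wigderson (1994). Seeing one parabola therefore helps little in guessing another.

The upper bound uses the inequality between the trace, rank and Frobenius norm of a matrix (Welch 1974; Alon 2009). The main work is to build a symmetric low-rank matrix whose trace captures the optimal payoff and whose entries are controlled by the dual of the noise-first problem.

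One might hope that a better extension, or a few of them, would avoid the loss. The next result rules this out for every finitely supported single bound.

**Theorem 2 (Menus of Extensions).** *Fix $\gamma$ with finite support $S$, its experiment $p$, and $\delta\in(0,1)$. There are constants $c_1,c_2,m_0>0$, depending only on $p$ and $\delta$, with the following properties.*

1. *On every state space, the canonical extension satisfies $V(\tau_p,u)\ge V(\mathcal P_\gamma,u)/R(p)$ for all $u$.*
2. *Let $m\ge m_0$, and give $\Omega=\Theta\times\{1,\dots,m\}$ the prior $\nu_0\otimes\mathrm{uniform}$. For every menu $\mathcal K$ of at most $e^{c_1m}$ extensions, some decision problem with $|S|$ actions satisfies*
$$V(\mathcal P_\gamma,u)>(R(p)-\delta)\max_{k\in\mathcal K}V(k,u).$$
3. *On every state space, some menu $\mathcal K$ of at most $e^{c_2|\Omega|}$ extensions satisfies $\max_{k\in\mathcal K}V(k,u)\ge(1-\delta)V(\mathcal P_\gamma,u)$ for all $u$.*

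In part 2, the designer picks both the menu item and the second stage after learning the payoff. Even so, for the bound constructed in Theorem 1, menus of subexponential size lose a factor of about $\sqrt{n/3}$.

## 4 The Price under Specific Privacy Constraints

### 4.1 Inferential Privacy

A signal is *$\varepsilon$-inferentially private* if $p_\theta(s)\le e^\varepsilon p_{\theta'}(s)$ for all $\theta,\theta',s$. This constraint leaves the designer a wide choice of noise, which could make the choice of extension unimportant. In the worst case, it saves only a factor of order $\sqrt{\ln n}$.

**Proposition 1.** *Consider $\varepsilon$-inferential privacy with $\varepsilon>0$ and $n$ types.*

1. *Some signal independent of the type earns at least $e^{-\varepsilon}U(\pi)$, for any given permissible $\pi$. Moreover, the price is at most $\min\{e^\varepsilon,\ 253\sqrt{n/\ln n}\}$.*
2. *If $\eta=(\varepsilon e^{2\varepsilon}/n)^{1/3}\le1$, some instance has price at least*
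$$\frac{e^\varepsilon}{(1+\eta)(1+2\eta)}.$$

*In particular, the supremum of the price over $\varepsilon$ and over instances is of order $\sqrt{n/\ln n}$.*

When $\varepsilon e^{2\varepsilon}=o(n)$, the best noise-first signal in the instance of part 2 is asymptotically no better than perfect privacy. The optimal signal is asymptotically $e^\varepsilon$ times better. The whole benefit of the privacy budget then comes from the choice of extension.

### 4.2 Posterior-Mean Privacy

Let $\tilde f:\Theta\to\mathbb R^d$. Posterior-mean privacy requires the distribution of $\mathbb E[\tilde f(\tilde\theta)\mid\pi]$ to be a mean-preserving contraction of a given distribution $\bar\kappa$. Xu and Zhao (2025) study the case $d=1$.

**Proposition 2.** *Under posterior-mean privacy for a $d$-dimensional statistic, the price is at most $d+1$. As $n\to\infty$, there are instances with degenerate $\bar\kappa$ whose price tends to $d+1$.*

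The upper bound rests on splitting posteriors until they have at most $d+1$ support points, as Xu and Zhao do for $d=1$.

**Remark 1.** Proposition 3 of Xu and Zhao (2025) also asserts that every distribution on the Blackwell frontier attains $\bar\kappa$. We do not use this assertion, and it can fail. Let $\tilde\theta$ be uniform on $\{-1,0,1\}$, let $\tilde f$ be the identity, and let $\bar\kappa$ be uniform on $\{\pm\frac12\}$. Take the three equally likely posteriors
$$\delta_0,\qquad \tfrac34\delta_1+\tfrac14\delta_{-1},\qquad \tfrac14\delta_1+\tfrac34\delta_{-1}.$$
Their means form a strict contraction of $\bar\kappa$. Yet any strict spread must split one of the last two posteriors, which produces a mean outside $[-\frac12,\frac12]$.

## 5 Discussion and Future Work

The search over minimum-informative extensions is worth a factor of about $\sqrt{n/3}$ in the worst case. Under a fixed single bound, no short list prepared in advance replaces it. Under scalar posterior-mean privacy, it can be dropped at a cost of at most a factor of two.

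These results have three limitations. First, they compare total nonnegative payoffs. If the no-information payoff is subtracted from both sides, the lower bounds remain valid, but the upper bounds need not. Second, a large price requires many actions, because a uniformly random action earns at least $V/|\mathcal A|$. Third, Theorem 2 concerns menus that do not depend on the payoff and is not a computational hardness result. With explicitly listed states, actions and bound, the single-bound problem is a linear program of polynomial size.

The exact price for small $n$ remains open. For $n=2$, our results place it between $4/3$ and $\sqrt2$.

## A Appendix

### A.1 Proofs for Section 3

**Proof of Lemma 1.** *Part 1.* Let $a$ be the optimal action under $\pi$. Its privacy experiment is a garbling of $p$, say $\mathbb P(a\mid\theta)=\sum_sp_\theta(s)g(a\mid s)$. Given $(\omega,a)$, draw $s$ with probability proportional to $p_\theta(s)g(a\mid s)$. Then
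$$\mathbb P(s,a\mid\theta)=p_\theta(s)g(a\mid s).\tag{2}$$
Put $w_\theta(s)=\nu_0(\theta)\,\mathbb E[u(a,\tilde\omega)\mid\theta,s]$, and $w_\theta(s)=0$ if $p_\theta(s)=0$. Then $D=U(\pi)$.

Draw $t$ from $p'_\theta$, independently of $(\omega,s,a)$ given $\theta$, and let $Q_t$ attain $F(p'(t))$. The second stage is a maximal coupling. With probability $\min\{1,Q_t(s)/p_\theta(s)\}$, report $(s,a)$. Otherwise report a fresh pair $(s',a')$, where $s'$ is drawn proportionally to $(Q_t-p_\theta)_+$ and $a'\sim g(\cdot\mid s')$.

Given $(\theta,t)$, the report has law $Q_t(s)g(a\mid s)$. This does not depend on $\theta$, so the report is conditionally privacy-preserving. Since $u\ge0$, following the reported action earns at least
$$\sum_{t,\theta,s}p'_\theta(t)w_\theta(s)\min\{p_\theta(s),Q_t(s)\}=\sum_tF(p'(t)).$$

*Part 2.* The claim about revealing $x$ is immediate. Under a noise-first signal, the action has a law $Q_t$ given $(\theta,t)$ that does not depend on $\theta$, while $x$ has law $p_\theta$. Hence
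$$\mathbb P(a=x=s\mid\theta,t)\le\min\{p_\theta(s),Q_t(s)\}.$$
Multiply by $p'_\theta(t)w_\theta(s)$ and sum.

*Part 3.* Part 1 with $p'=p$ bounds the price by $R(p)$. Conversely, if $p'$ is a garbling of $p$, sublinearity gives $\sum_tF(p'(t))\le C$. By part 2, the guessing problem has price at least $D/C$. ∎

The next lemma is the key inequality behind the constant in Theorem 1. Sums run over a finite index set, which we suppress.

**Lemma 2.** *Let $L>0$. Let $v,v'\ge0$, $f,f'\ge L$ and $\varphi,\varphi'\in[0,1]$ be vectors satisfying*
$$\sum v\le1,\qquad\sum v'\le1,\qquad\sum\varphi vf'\le1,\qquad\sum\varphi'v'f\le1 .$$
*Define*
$$G=\sum\sqrt{vfv'f'},\qquad Y=\sum(1-\varphi)vff',\qquad Y'=\sum(1-\varphi')v'ff',$$
*and $\bar Y=(Y+Y')/2$. Then $G(G-1)\le(1+5/L)\bar Y$.*

**Proof.** Since $G\ge0$, we may assume $G>1$. Because $f,f'\ge L$, we have $\sum vf'\le1+Y/L$ and $\sum v'f\le1+Y'/L$. The arithmetic–geometric mean inequality gives
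$$G-1\le\bar Y/L.\tag{3}$$

Split $Y=Y_1+Y_2$, where
$$Y_1=\sum(1-\varphi)(1-\varphi')vff',\qquad Y_2=\sum(1-\varphi)\varphi'vff'.$$
Split $Y'=Y_1'+Y_2'$ symmetrically, and write $g=\sqrt{vfv'f'}$. The hypotheses imply $\sum\varphi v\le1/L$ and $\sum\varphi'v'\le1/L$. By Cauchy–Schwarz,
$$\begin{aligned}
\sum\varphi\varphi'g&\le\Big(\sum\varphi vf'\Big)^{1/2}\Big(\sum\varphi'v'f\Big)^{1/2}\le1,\\
\sum(1-\varphi)(1-\varphi')g&\le\sqrt{Y_1}\,\Big(\sum v'\Big)^{1/2}\le\sqrt{Y_1},\\
\sum(1-\varphi)\varphi'g&\le\sqrt{Y_2}\,\Big(\sum\varphi'v'\Big)^{1/2}\le\sqrt{Y_2/L}.
\end{aligned}$$
By symmetry, the second sum is also at most $\sqrt{Y_1'}$, and $\sum\varphi(1-\varphi')g\le\sqrt{Y_2'/L}$. The four sums add up to $G$. Using Cauchy–Schwarz once more,
$$G-1\le\tfrac12\sqrt{Y_1}+\tfrac12\sqrt{Y_1'}+\sqrt{Y_2/L}+\sqrt{Y_2'/L}\le\sqrt{\Big(\tfrac12+\tfrac2L\Big)(Y+Y')}.$$
Thus $(G-1)^2\le(1+4/L)\bar Y$. Adding (3) completes the proof. ∎

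**Proof of Theorem 1.** *Part 1.* If $\pi$ is permissible and has privacy experiment $p$, then $\tau_p$ is permissible too. By Lemma 1(1), it suffices to bound $D/C$ for arbitrary $p$ and $w$ with $D>0$.

We begin with the bound $\sqrt n$. Let $d_\theta=\sum_sw_\theta(s)p_\theta(s)$ and $N=\sum_s\max_\theta d_\theta p_\theta(s)$. Taking $Q=p_\theta$ shows that $F(p(t))\ge d_\theta p_\theta(t)$ for each $\theta$, so $C\ge N$.

Alternatively, take $Q(s)=\max_\theta d_\theta p_\theta(s)/N$ for every $t$. Since $d_\theta\le N$, we have $\min\{p_\theta,Q\}\ge d_\theta p_\theta/N$, and so
$$C\ge\sum_\theta d_\theta^2/N\ge D^2/(nN).$$
Multiplying the two bounds gives $D\le\sqrt n\,C$.

The sharper bound takes three steps.

*Step 1: duality.* The number $F(p(t))$ is the value of the linear program
$$\max\sum_{\theta,s}p_\theta(t)w_\theta(s)z_\theta(s)\quad\text{subject to}\quad 0\le z_\theta(s)\le p_\theta(s),\quad z_\theta(s)\le Q(s),\quad\sum_sQ(s)\le1 .$$
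Its dual minimizes $\lambda_t+\sum_{\theta,s}b_\theta(s)p_\theta(s)$ over nonnegative $\lambda_t,b,e$ such that
$$b_\theta(s)+e_\theta(s)\ge p_\theta(t)w_\theta(s),\qquad\sum_\theta e_\theta(s)\le\lambda_t .$$
By lowering $e$ and $b$, we may take the first constraint to be an equality. Hence there are numbers $\varphi_\theta(s,t)\in[0,1]$ with
$$\sum_\theta\varphi_\theta(s,t)w_\theta(s)p_\theta(t)\le\lambda_t\qquad\text{for all }s,t,\tag{4}$$
and $C=\sum_t\lambda_t+X$, where
$$X=\sum_{\theta,s,t}(1-\varphi_\theta(s,t))\,w_\theta(s)p_\theta(s)p_\theta(t).$$

Set $L=\sqrt{5r/2}\ge1$. We will show that (4) implies
$$D\le\big(r+2L+\tfrac12\big)\Big(\sum_t\lambda_t+X\Big).\tag{5}$$
This suffices, because $2L+\frac12\le3n^{1/4}$.

Raising $\lambda$ preserves (4), so by continuity we may assume that all $\lambda_t>0$. Scaling $w$ and $\lambda$ together, we may also assume $\sum_t\lambda_t=1$. Put $f_\theta(s)=p_\theta(s)/\lambda_s$. Below, $\mathbb E$ averages over independent $s,t\sim\lambda$.

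*Step 2: trimming the weights.* Let
$$\hat w_\theta(s)=w_\theta(s)\sum_t\varphi_\theta(s,t)p_\theta(t)\le w_\theta(s).$$
Summing (4) over $t$ gives $\sum_\theta\hat w_\theta(s)\le1$. By the definition of $X$, we have $\sum_{\theta,s}\hat w_\theta(s)p_\theta(s)=D-X$.

Let $v_\theta(s)=\hat w_\theta(s)\mathbf 1\{f_\theta(s)\ge L\}$. The discarded terms contribute at most $\sum_sL\lambda_s=L$, so
$$D':=\sum_{\theta,s}v_\theta(s)p_\theta(s)\ge D-X-L.\tag{6}$$

*Step 3: a low-rank matrix.* Define
$$G(s,t)=\sum_\theta\sqrt{v_\theta(s)f_\theta(s)}\sqrt{v_\theta(t)f_\theta(t)} .$$
Fix $s,t$. Apply Lemma 2 on the set of $\theta$ with $v_\theta(s)v_\theta(t)>0$, taking
$$(v,f,\varphi)=(v(s),f(s),\varphi(s,t)),\qquad(v',f',\varphi')=(v(t),f(t),\varphi(t,s)).$$
The hypotheses follow from Step 2, from (4), and from $v\le w$. Since $v\le w$, the resulting quantities $Y$ and $Y'$ each have expectation at most $X$. Therefore
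$$\mathbb E\big(G-\tfrac12\big)^2=\tfrac14+\mathbb E\,G(G-1)\le\Big(1+\frac5L\Big)\Big(\frac14+X\Big)\le\Big(1+\frac5L\Big)\frac{(1+X)^2}3 .\tag{7}$$
The last inequality is equivalent to $(X-\frac12)^2\ge0$.

Consider the symmetric matrix $H(s,t)=\sqrt{\lambda_s\lambda_t}\,(G(s,t)-\frac12)$. It is a matrix of rank at most $n$ minus a positive semidefinite matrix, so it has at most $n$ positive eigenvalues. Hence $\operatorname{tr}H\le\sqrt n\,\|H\|_F$. Here $\operatorname{tr}H=D'-\frac12$, and $\|H\|_F^2$ is the left side of (7). Thus
$$D'-\tfrac12\le r\sqrt{1+5/L}\,(1+X)\le\Big(r+\frac{5r}{2L}\Big)(1+X)=(r+L)(1+X).$$
Together with (6), this gives
$$D\le X+L+\tfrac12+(r+L)(1+X)\le\big(r+2L+\tfrac12\big)(1+X),$$
which is (5).

*Part 2.* Put $m=n-q^2$, $\beta=1/(2r)$ and $\alpha=\beta/(1+\beta)$. Let $\mathcal G$ be the set of the $q^3$ polynomials of degree at most two over $\mathbb F_q$. The graph of each has $q$ points. Each point of $\mathbb F_q^2$ lies on $q^2$ of the graphs, and two distinct polynomials agree at no more than two points.

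Take $\Theta=\mathbb F_q^2\sqcup\{1,\dots,m\}$ with the uniform prior, and $S=\mathcal G\sqcup\{1,\dots,m\}$. Define $p$ and $w$ as follows, with all unlisted entries zero.

- For a point $\theta$ on the graph of $g\in\mathcal G$, set $p_\theta(g)=q^{-2}$ and $w_\theta(g)=1/(2q)$.
- For $i\in\{1,\dots,m\}$, set $p_i(i)=\alpha$, $w_i(i)=1/(1-\alpha)$, and $p_i(g)=(1-\alpha)q^{-3}$ for every $g\in\mathcal G$.

Then $D=q/2+m\beta$ and $F(p(i))=\alpha\beta\le\beta^2$.

Now fix $h\in\mathcal G$ and consider the sum defining $F(p(h))$. Each realization $i$ contributes at most $q^{-3}Q(i)$. Each $g\ne h$ contributes at most $2q^{-2}(2q)^{-1}Q(g)=q^{-3}Q(g)$. The realization $h$ contributes at most $q\cdot q^{-2}(2q)^{-1}q^{-2}$. Hence
$$F(p(h))\le q^{-3}\Big(1+\frac1{2q}\Big).$$

Impose either the single bound induced by $p$, or the ex-post constraint given by the convex hull of its posteriors. In both cases $p$ is permissible, and every permissible $p'$ satisfies $p'(t)=\sum_sc_{ts}p(s)$ for some $c_{ts}\ge0$.

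The totals $c_s=\sum_tc_{ts}$ satisfy $\sum_sc_sp_\theta(s)=1$ for every $\theta$. Summing over $\theta\in\mathbb F_q^2$ gives $\sum_{g\in\mathcal G}c_g=q^3$. The equation for $\theta=i$ then gives $c_i=1$. By Lemma 1(2) and sublinearity, the guessing problem has $V\ge D$ and
$$V^\circ\le\bar C:=1+\frac1{2q}+m\beta^2 .$$
Substituting $m=3r^2-q^2$ and $\beta=1/(2r)$ yields
$$D-r\bar C=-\frac{(r-q)^2}{4r}-\frac r{2q}.$$
Since $\bar C\ge1$, the stated lower bound follows.

Finally, for all large $r$ the interval $[r-r^{0.525},r]$ contains a prime (Baker, Harman and Pintz 2001). For that prime the lower bound is $r-O(r^{0.05})$, which proves the last assertion. ∎

**Proof of Theorem 2.** Part 1 is Lemma 1(1) with $p'=p$.

*Part 2.* Choose $w$ with $D/C>R(p)-\delta$, and let $W=\sum_{\theta,s}w_\theta(s)$. Choose $\eta>0$ so small that
$$D-\eta W>(R(p)-\delta)(C+\eta|S|W).\tag{8}$$
Label each state $(\theta,j)$ independently by $x_{\theta j}\sim p_\theta$. For $k\in\mathcal K$, put
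$$J^k_\theta(t,s)=\frac1m\sum_jk(t\mid\theta,j)\mathbf 1\{x_{\theta j}=s\},\qquad\hat p_\theta(s)=\frac1m\sum_j\mathbf 1\{x_{\theta j}=s\}.$$
By (1), their means are $p_\theta(t)p_\theta(s)$ and $p_\theta(s)$.

An average of $m$ independent $[0,1]$-valued variables deviates from its mean by more than $\eta$ in a given direction with probability at most $e^{-2m\eta^2}$ (Hoeffding 1963). Take $c_1=\eta^2$, and take $m_0$ with $2n|S|^2e^{-m_0\eta^2}<1$. By a union bound, some labeling satisfies
$$J^k_\theta(t,s)\le p_\theta(t)p_\theta(s)+\eta,\qquad\hat p_\theta(s)\ge p_\theta(s)-\eta$$
for all $k\in\mathcal K$ and all $\theta,t,s$. Fix this labeling, and set
$$u(a,(\theta,j))=\mathbf 1\{a=x_{\theta j}\}\,w_\theta(a)/\nu_0(\theta).$$

Given $\theta$, couple the label maximally with a draw from $p_\theta$, and reveal the draw. This signal has privacy experiment $p$. It earns at least $\sum_{\theta,s}w_\theta(s)\min\{\hat p_\theta(s),p_\theta(s)\}\ge D-\eta W$.

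Under $k\in\mathcal K$ and any conditionally privacy-preserving second stage, the action has a law $Q_t$ given $(\theta,t)$ that does not depend on $\theta$. Writing $x$ for the label of the state,
$$\mathbb P(t,\ a=x=s\mid\theta)\le\min\{J^k_\theta(t,s),\,p_\theta(t)Q_t(s)\}\le p_\theta(t)\min\{p_\theta(s),Q_t(s)\}+\eta .$$
Hence $V(k,u)\le C+\eta|S|W$, and (8) gives the claim.

*Part 3.* In (2), $s$ is an extension and $a$ is conditionally privacy-preserving given $s$. Thus $V(\mathcal P_\gamma,u)=\sup_kV(k,u)$, as in Xu and Zhao (2025).

For an extension $k$, round each entry $(1-\delta)k(t\mid\omega)$ up to a multiple of $\delta p_{\tilde\theta(\omega)}(t)$, keeping zero entries at zero. The rounded array lies entrywise below the extension $(1-\delta)k+\delta\tau_p$. If $p_{\min}$ is the least positive entry of $p$, at most $(2+1/(\delta p_{\min}))^{|\Omega||S|}$ rounded arrays arise. For each of them, put into $\mathcal K$ one extension lying above it.

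Every extension $k$ then has some $k'\in\mathcal K$ with $k'\ge(1-\delta)k$. Since (1) is linear, $k'=(1-\delta)k+\delta k''$ for an extension $k''$. Implement $k'$ by a coin that selects $k$ or $k''$. In the second stage, reveal the coin and, if $k$ was selected, any given second stage for $k$. Both extensions have privacy experiment $p$, so this is conditionally privacy-preserving. Hence $V(k',u)\ge(1-\delta)V(k,u)$. ∎

### A.2 Proofs for Section 4

**Proof of Proposition 1.** Write $K=e^\varepsilon$. For $b\in(0,1)$, let $\lambda_b$ be the law of a random set $B\subseteq\Theta$ containing each type independently with probability $b$. The *unary encoding* (see T. Wang et al. 2017)
$$p^b_\theta(B)=\frac{K^{\mathbf 1\{\theta\in B\}}\,\lambda_b(B)}{1+b(K-1)}$$
is $\varepsilon$-inferentially private.

*Part 1.* Let $p$ be the experiment of a permissible signal, with weights as in Lemma 1(1). Use an uninformative first stage and $Q=p_{\theta_0}$ for any fixed $\theta_0$. Since $\min\{p_\theta,Q\}\ge p_\theta/K$, the resulting signal is independent of the type and earns at least $D/K$.

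Put $\ell=(\ln n)/40$ and $\rho=\sqrt{\ell/n}$. We show that the price is at most $40/\rho\le253\sqrt{n/\ln n}$. We have $\ell\le n^{0.3}$, and
$$\rho\,n^{1/10}\le n^{-1/4},\qquad4\ell+1\le n^{1/4}.\tag{9}$$
By the previous paragraph we may assume $K\ge1/\rho$, and hence $K\ge\ell$. Take the first stage $p^b$ with $b=1/(K+1)$. It includes the true type with probability $1/2$ and each other type with probability $b$, independently.

For nonempty $A\subseteq\Theta$, let $\xi_s(A)$ be the length of the set of $z\ge0$ for which $\{\theta:p_\theta(s)>z\}=A$. Let $\xi=\sum_s\xi_s$. Then
$$\sum_{A\ni\theta}\xi_s(A)=p_\theta(s),\qquad\sum_{A\ni\theta}\xi(A)=1,\qquad\sum_A\xi(A)|A|=n,$$
and $\sum_A\xi(A)=\sum_s\max_\theta p_\theta(s)\le K$.

Set $h_A=\max\{1,\sqrt{\ell/(b|A|)}\}$. Then $bh_A\le1$. By Cauchy–Schwarz,
$$\sum_A\xi(A)/h_A\le\sqrt{bKn/\ell}\le1/\rho.$$
Define
$$\hat x(A,B)=\frac{\rho\,h_A^{|A\cap B|-1}}{(1+b(h_A-1))^{|A|}},\qquad x=\min\{\hat x,n^{-1/4}\},\qquad Z(B)=\sum_A\xi(A)x(A,B).$$
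Under $\lambda_b$, the mean of $\hat x(A,\cdot)$ is $\rho/h_A$, so the mean of $Z$ is at most one. The function $Z$ is increasing in $B$. Deleting one element of $B$ lowers $Z$ by at most $n^{-1/4}$.

We claim that, whenever $\theta\in A$,
$$\sum_Bp^b_\theta(B)\,x(A,B)\,\mathbf 1\{Z(B)\le5\}\ge\rho/8.\tag{10}$$

Suppose first that $h_A=1$, so that $x(A,B)=\rho$. The set $B\setminus\{\theta\}$ has the same law under $p^b_\theta$ as under $\lambda_b$. By Markov's inequality, $Z(B)\le Z(B\setminus\{\theta\})+1\le5$ with probability at least $3/4$. This gives (10).

Suppose next that $h=h_A>1$. Let $P^*$ be the product law that includes $\theta$ surely, each other element of $A$ with probability $bh/(1+b(h-1))\le bh$, and each element outside $A$ with probability $b$. For $B\ni\theta$,
$$p^b_\theta(B)\,\hat x(A,B)=\frac{\rho\,P^*(B)}{2(1+b(h-1))}\ge\frac\rho4P^*(B).$$
Let $j=|A\cap B|-1$. Under $P^*$, the mean of $jh$ is at most $|A|bh^2=\ell$, and the mean of $Z(B\setminus A)$ is at most one. So with $P^*$-probability at least $1/2$, both $jh\le4\ell$ and $Z(B\setminus A)\le4$. On this event, (9) gives
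$$\hat x(A,B)\le\rho e^{jh}\le n^{-1/4},\qquad Z(B)\le4+(j+1)n^{-1/4}\le5 .$$
In particular $x(A,B)=\hat x(A,B)$ there, and (10) follows.

By the definition of $Z$, we can choose $Q_B\in\Delta(S)$ with
$$Q_B(s)\ge\tfrac15\mathbf 1\{Z(B)\le5\}\sum_A\xi_s(A)x(A,B).$$
Since $x\le1$, restricting this sum to $A\ni\theta$ gives a lower bound on $\min\{p_\theta(s),Q_B(s)\}$. By (10),
$$\sum_Bp^b_\theta(B)\min\{p_\theta(s),Q_B(s)\}\ge\frac\rho{40}\,p_\theta(s).$$
Hence $\sum_BF(p^b(B))\ge\rho D/40$, and Lemma 1(1) completes part 1.

*Part 2.* Let $b=\eta/K$. Take the guessing problem with uniform $\nu_0$, experiment $p=p^b$ and weights $w_\theta(B)=\mathbf 1\{\theta\in B\}/n$. Then
$$V\ge D=\frac{Kb}{1+b(K-1)}\ge\frac\eta{1+\eta}.$$

Let $\nu$ be a posterior of a permissible first stage. Then $\nu(\theta)\le K/n$ for every $\theta$. Suppose the action has law $Q$ given this realization. As in Lemma 1(2), the conditional payoff is at most
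$$\sum_B\nu(B)\min\{K\lambda_b(B),Q(B)\}.$$
Choose a probability distribution $Q'$ with $\min\{K\lambda_b,Q\}\le Q'\le K\lambda_b$. The conditional payoff is then at most $\mathbb E_{Q'}\nu(B)$.

Put $\psi(B)=\eta n\,\nu(B)/K$. Jensen's inequality and independence give
$$e^{\mathbb E_{Q'}\psi}\le K\,\mathbb E_{\lambda_b}e^\psi=K\prod_\theta\Big(1+b\big(e^{\eta n\nu(\theta)/K}-1\big)\Big)\le K\exp\Big(\frac{bn}K(e^\eta-1)\Big).$$
The last step uses $e^{\eta z}-1\le z(e^\eta-1)$ for $z\in[0,1]$. Taking logarithms,
$$\mathbb E_{Q'}\nu(B)\le\frac{K\varepsilon}{\eta n}+b\,\frac{e^\eta-1}\eta\le b\eta+b(1+\eta).$$
Thus $V^\circ\le\eta(1+2\eta)/K$, which proves part 2.

For the final assertion, let $n\ge8$ and choose $\varepsilon$ with $\varepsilon e^{2\varepsilon}=n$. Then $\eta=1$ and $1\le\varepsilon\le\frac12\ln n$. The price is at least $e^\varepsilon/6\ge\frac16\sqrt{2n/\ln n}$. ∎

**Proof of Proposition 2.** *Upper bound.* Let $\nu_s$ be a posterior about the type under a permissible signal. Consider the polytope of distributions on $\Theta$ under which $\tilde f$ has the same mean as under $\nu_s$. It is defined by nonnegativity and $d+1$ equations, so its vertices have at most $d+1$ support points.

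Write $\nu_s=\sum_ic_i\nu_{s,i}$ as a convex combination of vertices. After $s$, reveal $i$ with probability $c_i\nu_{s,i}(\theta)/\nu_s(\theta)$. The refined signal has the same distribution of posterior means and a weakly higher payoff.

In its experiment $p$, each vector $p(t)$ has at most $d+1$ nonzero entries. Let $Q_t$ be the average of the distributions $p_\theta$ for which $p_\theta(t)>0$. Then $\min\{p_\theta,Q_t\}\ge p_\theta/(d+1)$ for these types. Hence $C\ge D/(d+1)$, and Lemma 1(1) applies.

*Lower bound.* Let $\Theta=\{0,\dots,d\}\times\{1,\dots,N\}$ have the uniform prior. Let $\tilde f(i,j)=e_i$, where $e_0,\dots,e_d\in\mathbb R^d$ are affinely independent. Let $\bar\kappa$ be the point mass at the prior mean. An experiment is then permissible exactly when each of its likelihood vectors has equal sums over the $d+1$ groups.

Let $S=\{1,\dots,N\}^{d+1}$, let $p_{(i,j)}$ be uniform on $\{s:s_i=j\}$, and let $w\equiv1/n$. Then $p$ is permissible and $D=1$.

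Let $k(s,t)$ be the number of coordinates in which $s$ and $t$ agree. We have $k\le1+\binom k2$ and $\sum_s\binom{k(s,t)}2=\binom{d+1}2N^{d-1}$. Therefore
$$F(p(t))=\frac1{nN^d}\max_Q\sum_sk(s,t)\min\{N^{-d},Q(s)\}\le\frac1{nN^d}\Big(1+\frac1N\binom{d+1}2\Big).$$

Every permissible likelihood vector is a nonnegative combination of the vectors $p(s)$, with coefficients proportional to the product of its within-group distributions. Over a whole experiment the likelihood vectors add up to the all-ones vector, so the coefficients add up to $N^{d+1}$. Lemma 1(2) and sublinearity now show that the guessing problem has
$$V^\circ\le\frac1{d+1}\Big(1+\frac1N\binom{d+1}2\Big).$$
Since $V\ge1$, letting $N\to\infty$ completes the proof. ∎
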